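\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Beyond $O(1/k^2)$: Optimal Mesh-Independent Complexity of an ABCD Method for Sparse PDE-constrained Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated first-order methods solve elliptic control problems with $L^1$ cost and box constraints at the mesh-independent rate $O(1/k^2)$. We show that this rate can be improved. We keep the block minimizations of an accelerated block coordinate descent (ABCD) method for the dual problem, and steer the extrapolation by a small cutting-plane problem. In space dimension $n$ the resulting complexity is $O(k^{-2-4/n})$, uniformly in the mesh, the Tikhonov parameter $\alpha\in[0,1]$, the sparsity weight and the data. For $\alpha>0$, the duality gap is halved every $O(\alpha^{-n/(2n+4)})$ iterations. The coefficients need only be bounded and measurable, and nothing is assumed about the active set. We prove matching lower bounds for deterministic methods that know the PDE completely and access a general convex control cost through its proximal mapping. The first allows arbitrary proximal parameters, and the second uses the parameter of the dual problem.

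\medskip
\noindent\textbf{Keywords} PDE-constrained optimization $\cdot$ Sparsity $\cdot$ Duality approach $\cdot$ Accelerated block coordinate descent $\cdot$ Cutting planes $\cdot$ Optimal complexity $\cdot$ Mesh independence
\end{abstract}

\section{Introduction}\label{sec:1}

In optimization with a partial differential equation (PDE) as a constraint, each iteration of an algorithm works on the whole computational grid and solves the PDE at least once. It is therefore important to bound the number of iterations independently of the grid, and to know how small such a bound can be.

We study this question for the problem
\begin{equation}\label{P}
\left\{\begin{aligned}
\min_{y,u}\quad&\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}\\
\text{s.t.}\quad&Ly=u+y_r\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
&u\in U_{ad}=\{v\in L^2(\Omega): a\le v\le b\ \text{a.e.}\}.
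\end{aligned}\right.\tag{P}
\end{equation}
Here $\Omega\subset\mathbb R^n$, $n=2$ or $3$, is a bounded domain, $y_d,y_r\in L^2(\Omega)$, $0\le\alpha\le1$ and $\beta\ge0$. The bounds are finite, with $a\le0\le b$ and $a<b$. The $L^1$ term makes the optimal control vanish on part of $\Omega$, which is useful for placing actuators \cite{Stadler}. The parameter $\alpha$ is usually small, so we keep track of it in all estimates.

\begin{assumption}\label{ass:L}
The operator is $Ly=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)+c_0y$, where $a_{ij},c_0\in L^\infty(\Omega)$, $c_0\ge0$, and the matrix $(a_{ij})$ is symmetric and uniformly positive definite.
\end{assumption}

The state equation is understood weakly in $H_0^1(\Omega)$, with bilinear form $\mathfrak a(\cdot,\cdot)$. Its solution operator $S$ is compact on $L^2(\Omega)$, and the singular values $\sigma_j$ of $S$ are of order $j^{-2/n}$.

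We first recall the available methods. Semismooth Newton methods converge superlinearly near the solution, and they obey a local mesh-independence principle under strict complementarity \cite{HU}. Preconditioners for their linear systems are studied in \cite{PSS}. Global complexity bounds come from first-order methods. The accelerated proximal gradient (APG) method \cite{BT,Nesterov}, applied to \eqref{P} in \cite{SB}, has the rate $O(1/k^2)$. When tuned to $\alpha>0$, it reaches accuracy $\varepsilon$ in $O(\alpha^{-1/2}\log(1/\varepsilon))$ iterations. It converges linearly even without tuning \cite{BCL}.

Song, Chen and Yu \cite{SCY1,SCY2} instead solved the dual problem, using the majorized accelerated block coordinate descent (mABCD) method of Cui \cite{Cui}. Our starting point is the work of Song, Sun and Toh \cite{SST}. They formulated this method in Hilbert space and showed that the constant $\tau_h$ in its error bound $4\tau_h/(k+1)^2$ stays bounded as the mesh size $h$ tends to zero, provided that the discrete dual solutions converge at the rate $O(h)$. The constant $\tau_h$ contains the factor $1/\alpha$.

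The orders $1/k^2$ and $\alpha^{-1/2}$ are the optimal dimension-free orders when $S$ is only known to be bounded \cite{NY}. They make no use of compactness. Without the $L^1$ term and the bounds, \eqref{P} is a linear system, and compactness is known to help. For every $r$, the conjugate gradient method then halves the error in $O(r+\sigma_{r+1}/\sqrt\alpha)$ steps \cite{AL}, which gives $O(\alpha^{-n/(2n+4)})$; see also \cite{AK}. That argument rests on polynomials in a fixed operator and does not apply to a nonsmooth problem. One can put the leading singular vectors into the metric of a proximal method \cite{MJ}, but each proximal step then becomes a coupled nonsmooth problem on the fine grid. A related question, whether the shape of the feasible set permits rates better than $1/k^2$, was posed in \cite{Guzman}. For quadratic functions on the $\ell_1$ ball it was answered in \cite{Ouyang}.

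In this paper we show that the conjugate gradient order can be attained for the nonsmooth problem with ordinary proximal steps. Our method, which we call the centered ABCD (cABCD) method, reaches accuracy $\varepsilon$ in
\begin{equation}\label{eq:intro}
O\Big(\max\{\alpha,\varepsilon\}^{-\frac n{2n+4}}\log\big(2+\alpha/\varepsilon\big)\Big)
\end{equation}
iterations, in function space and on every mesh (Theorem \ref{thm:main}). In two dimensions, $k^{-2}$ is thus replaced by $k^{-4}$, and $\alpha^{-1/2}$ by $\alpha^{-1/4}$. In three dimensions the new orders are $k^{-10/3}$ and $\alpha^{-3/10}$. As far as we know, no such bound was available for \eqref{P}. The result follows from a theorem that holds for every compact operator and every convex control cost (Theorem \ref{thm:general}). We also prove that these orders cannot be improved for general convex control costs (Corollary \ref{cor:lower}).

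The idea is as follows. If a sweep from an extrapolated point fails to decrease the dual objective enough, then its gradient separates the target of the extrapolation from the good dual points by a definite margin. We choose the target as the center of a Gaussian measure that is consistent with all such cuts. Each cut raises an entropy by a fixed amount, and the margin bounds this entropy by a sum over the large singular values. The cost of acceleration and the cost of handling the large singular values therefore add, whereas nesting two methods would multiply them.

Several ingredients have predecessors. Descent and null steps come from bundle methods, which were accelerated by Lan \cite{Lan}. Bubeck and Lee \cite{BL} combined cutting-plane centers with first-order methods. Our center is a Gaussian counterpart of the inscribed ellipsoid of Tarasov, Khachiyan and Erlikh \cite{TKE}, and convex programs of the same form are used for classification in \cite{CMP}.

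Section \ref{sec:2} presents the method in Hilbert space, and Section \ref{sec:3} gives its finite element form. Section \ref{sec:4} proves \eqref{eq:intro}. Section \ref{sec:5} contains the lower bounds, and Section \ref{sec:6} concludes.

\section{Duality-based approach}\label{sec:2}

We work with a general model, which includes \eqref{P} and its discretizations.

\subsection{Dual of problem (\ref{P})}

Let $U$ and $Y$ be real Hilbert spaces, and let $S:U\to Y$ be compact with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $f\in Y$, and let $\psi$ be a closed proper convex function on $U$. Consider
\begin{equation}\label{eq:model}
\min_{u\in U}\ J_\alpha(u):=\frac12\|Su-f\|^2+\frac\alpha2\|u\|^2+\psi(u).
\end{equation}
Problem \eqref{P} corresponds to $U=Y=L^2(\Omega)$, $f=y_d-Sy_r$ and $\psi=\beta\|\cdot\|_{L^1}+\delta_{U_{ad}}$, where $\delta_C$ is the indicator function of $C$. For $\varrho>0$ put
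\[
\Prox_\varrho(p):=\argmin_{u\in U}\Big\{\psi(u)+\frac\varrho2\|u\|^2-\langle p,u\rangle\Big\}.
\]
For \eqref{P} this is the pointwise formula
\begin{equation}\label{eq:shrink}
\Prox_\varrho(p)=\Pi_{[a,b]}\big(\varrho^{-1}(p-\Pi_{[-\beta,\beta]}(p))\big),
\end{equation}
where $\Pi$ denotes projection onto an interval.

In the rest of this section $\alpha>0$ is fixed, and we drop it from the notation. The dual objective, in minimization form, is
\begin{equation}\label{eq:dual}
\Phi(q)=\Phi_\alpha(q):=\max_{u\in U}\Big\{\frac12\|q-f+Su\|^2-J(u)\Big\},\qquad q\in Y.
\end{equation}
The expression in braces equals $\frac12\|q\|^2-\langle q,f\rangle+\langle S^*q,u\rangle-\frac\alpha2\|u\|^2-\psi(u)$. Hence the maximum is attained at $u(q):=\Prox_\alpha(S^*q)$, the function $\Phi$ is convex and differentiable, and
\[
\nabla\Phi(q)=q-f+Su(q).
\]
By Moreau's identity,
\begin{equation}\label{D}
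\Phi(q)=\min_{v\in U}\Big\{\frac12\|q\|^2-\langle q,f\rangle+\frac1{2\alpha}\|S^*q-v\|^2+\psi^*(v)\Big\},\tag{D}
\end{equation}
with minimizer $v=S^*q-\alpha u(q)$. For \eqref{P}, the substitutions $p=S^*q$ and $v=\lambda+\mu$ give the dual problem of \cite{SST}.

A \emph{sweep} from $\tilde q$ minimizes the function in \eqref{D} first over $v$ and then over $q$. After the first step, the function of $q$ is a quadratic with value $\Phi(\tilde q)$ and gradient $g=\nabla\Phi(\tilde q)$ at $\tilde q$. Its Hessian is
\[
B:=I+\alpha^{-1}SS^*.
\]
With $\|g\|_*^2:=\langle g,B^{-1}g\rangle$, the result $\hat q$ of the sweep therefore satisfies
\begin{equation}\label{eq:sweep}
\hat q=\tilde q-B^{-1}g,\qquad \Phi(\hat q)\le\Phi(\tilde q)-\tfrac12\|g\|_*^2.
\end{equation}

A \emph{certificate} is a triple $(q,u,\omega)\in Y\times U\times\mathbb R$ with $J(u)\le\omega$. Its \emph{gap} is $\Delta=\Phi(q)+\omega$. Since $\Phi\ge-\min J$ by \eqref{eq:dual}, we have
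\begin{equation}\label{eq:weak}
0\le J(u)-\min J\le\Delta .
\end{equation}
The \emph{initial certificate} is $(f,u(f),J(u(f)))$. Its gap is $\frac12\|Su(f)\|^2$.

\subsection{A center for cutting planes in Hilbert space}

Let $Z$ be a real Hilbert space. A \emph{pair} $(z,\Sigma)$ consists of a vector $z\in Z$ and a self-adjoint operator $\Sigma\succ0$ on $Z$ such that $\Sigma-I$ has finite rank. Define
\[
\mathcal V(z,\Sigma):=\|z\|^2+\tr(\Sigma-I)-\log\det\Sigma\ \ge0.
\]
In finite dimensions, this is twice the relative entropy of the Gaussian measure $N(z,\Sigma)$ with respect to $N(0,I)$.

Put $z_1=0$. Given \emph{cuts} $d_1,\dots,d_r\in Z$ and the earlier centers $z_1,\dots,z_r$, consider
\begin{equation}\label{eq:center}
\mathcal V_r:=\min\big\{\mathcal V(z,\Sigma):\ \langle d_i,z_i-z\rangle\ge\langle d_i,\Sigma d_i\rangle^{1/2},\ i=1,\dots,r\big\}.
\end{equation}

This problem reduces to $E_r=\operatorname{span}\{d_1,\dots,d_r\}$. Indeed, write $\Sigma$ in blocks with respect to $E_r\oplus E_r^\perp$. Replace $z$ by its projection onto $E_r$, and $\Sigma$ by $\Sigma_{11}\oplus I$. The constraints are unchanged. The value does not increase, because $\det\Sigma\le\det\Sigma_{11}\det\Sigma_{22}$ and $\tr(\Sigma_{22}-I)\ge\log\det\Sigma_{22}$.

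On the reduced pairs, $\mathcal V$ has compact sublevel sets. So if \eqref{eq:center} is feasible, it has a reduced minimizer, and we call its first component the \emph{center} $z_{r+1}$. In the variables $(z,\Sigma^{1/2})$, problem \eqref{eq:center} is a convex program with matrices of order at most $r$. Its data are determined by the inner products of the cuts.

\begin{lemma}\label{lem:center}
Let $d_1,\dots,d_r$ be nonzero, and let $(z^\circ,\Sigma^\circ)$ be feasible for \eqref{eq:center}. Then $r\le5\,\mathcal V(z^\circ,\Sigma^\circ)$.
\end{lemma}

\begin{proof}
Since $\mathcal V_0=0$, it suffices to show that $\mathcal V_l\ge\mathcal V_{l-1}+1/5$ for $1\le l\le r$. Let $(z,\Sigma)$ and $(z',\Sigma')$ be the reduced minimizers for $l-1$ and $l$ cuts, so that $z=z_l$. We work in $E_l$.

By simultaneous diagonalization, $\Sigma=TT^\top$ and $\Sigma'=T\Lambda^2T^\top$ with $T$ invertible and $\Lambda$ positive diagonal. Let $t$ be the smallest diagonal entry of $\Lambda$. Put $\bar z=(z+z')/2$, $e=(z-z')/2$, and
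\[
\Sigma_1=T\Lambda T^\top+ee^\top,\qquad \Sigma_2=T\Big(\frac{I+\Lambda}2\Big)^2T^\top .
\]

Both $(\bar z,\Sigma_1)$ and $(\bar z,\Sigma_2)$ satisfy the first $l-1$ constraints. To see this, fix $i<l$ and let $x=T^\top d_i$, $s=\langle d_i,z_i-z\rangle$ and $s'=\langle d_i,z_i-z'\rangle$. Then $s\ge\|x\|$ and $s'\ge\|\Lambda x\|$, so
\[
\langle d_i,\Sigma_1d_i\rangle\le ss'+\frac{(s-s')^2}4=\Big(\frac{s+s'}2\Big)^2,\qquad
\langle d_i,\Sigma_2d_i\rangle^{1/2}=\frac{\|x+\Lambda x\|}2\le\frac{s+s'}2 .
\]
It remains to note that $(s+s')/2=\langle d_i,z_i-\bar z\rangle$.

We have $\|\bar z\|^2+\|e\|^2=\frac12(\|z\|^2+\|z'\|^2)$ and $\Lambda\preceq\frac14(I+\Lambda)^2\preceq\frac12(I+\Lambda^2)$. Also $\det(T\Lambda T^\top)=(\det\Sigma\det\Sigma')^{1/2}$. Hence, for $\nu=1,2$,
\begin{equation}\label{eq:mid}
\mathcal V_{l-1}\le\mathcal V(\bar z,\Sigma_\nu)\le\frac{\mathcal V_{l-1}+\mathcal V_l}2-\log D_\nu,
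\qquad D_\nu:=\frac{\det\Sigma_\nu}{\det(T\Lambda T^\top)} .
\end{equation}

Now let $x=T^\top d_l\ne0$. The $l$th constraint for $(z',\Sigma')$ reads $2\langle d_l,e\rangle\ge\|\Lambda x\|$. By the Cauchy--Schwarz inequality,
\[
D_1=1+\langle e,(T\Lambda T^\top)^{-1}e\rangle\ge1+\frac{\langle d_l,e\rangle^2}{\langle x,\Lambda x\rangle}
\ge1+\frac{\|\Lambda x\|^2}{4\langle x,\Lambda x\rangle}\ge1+\frac t4 .
\]
Moreover,
\[
D_2=\prod_i\frac{(1+\Lambda_{ii})^2}{4\Lambda_{ii}}\ge\frac{(1+t)^2}{4t},
\]
because every factor is at least $1$. Thus $D_1\ge9/8$ if $t\ge1/2$, and $D_2\ge9/8$ if $t\le1/2$. By \eqref{eq:mid}, $\mathcal V_l-\mathcal V_{l-1}\ge2\log(9/8)>1/5$.
\end{proof}

\subsection{The centered ABCD method in Hilbert space for (\ref{D})}

Fix an orthogonal projector $P$ in $Y$ such that
\begin{equation}\label{eq:P}
\|(I-P)S\|^2\le\alpha ,
\end{equation}
and let $Z$ be its range. The choice $P=I$ is always allowed. Other choices will let us compute the extrapolation on a coarse grid.

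\begin{algorithm}[one cycle]\label{alg:cycle}\

\noindent\textbf{Input:} a certificate $(q^0,u^0,\omega_0)$ with gap $\Delta>0$, and an integer $m\ge4$. Start with no cuts, the center $z=0$, and $k=1$.

\noindent\textbf{Output:} $(q^K,u,\omega)$.
\begin{description}
\item[Step 1] Extrapolate and sweep:
\begin{gather*}
c^k=Pq^0+\sqrt{\Delta/m}\;z,\qquad \tilde q^k=q^{k-1}+\frac1m(c^k-Pq^{k-1}),\\
u^k=u(\tilde q^k),\qquad \omega_k=J(u^k),\qquad g^k=\tilde q^k-f+Su^k,\qquad \hat q^k=\tilde q^k-B^{-1}g^k .
\end{gather*}
\item[Step 2] If $\Phi(\hat q^k)\le\Phi(q^{k-1})-\Delta/(4m)$, set $q^k=\hat q^k$ (\emph{descent step}). Otherwise set $q^k=q^{k-1}$, add the cut $Pg^k$, and replace $z$ by the new center (\emph{null step}).
\item[Step 3] If $k=22m$, or if \eqref{eq:center} has become infeasible, set $K=k$ and go to Step 4. Otherwise increase $k$ by one and go to Step 1.
\item[Step 4] Put $w_i=P(f-Su^i)$ for $0\le i\le K$, and compute
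\begin{equation}\label{eq:master}
\omega=\min\Big\{\sum_{i=0}^K\theta_i\Big(\omega_i-\frac12\Big\|w_i-\sum_{j=0}^K\theta_jw_j\Big\|^2\Big):\ \theta\ge0,\ \sum_{i=0}^K\theta_i=1\Big\}.
\end{equation}
Set $u=\sum_i\theta_iu^i$ for a minimizer $\theta$.
\end{description}
\end{algorithm}

On the simplex, the objective in \eqref{eq:master} equals $\frac12\|\sum_i\theta_iw_i\|^2+\sum_i\theta_i(\omega_i-\frac12\|w_i\|^2)$. So Step 4 is a convex quadratic program. An \emph{iteration} is one pass through Steps 1--3. It consists of one sweep, one evaluation of $\Phi$, and at most one update of the center.

Write $\log^+=\max\{0,\log\}$, and let $m_*$ be the least integer $m\ge4$ such that
\begin{equation}\label{eq:mstar}
\sum_{j\ge1}\log^+\frac{6\sigma_j^2}{\alpha m^2}\le2m .
\end{equation}
It exists because $S$ is compact, and \eqref{eq:mstar} holds for all $m\ge m_*$.

\begin{theorem}\label{thm:cycle}
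The output of Algorithm \ref{alg:cycle} is a certificate with gap at most $\Delta$. If $m\ge m_*$, its gap is at most $\Delta/2$.
\end{theorem}

\begin{proof}
Expanding the tracking term and using convexity of the other terms gives
\[
J(u)\le\sum_i\theta_i\Big(J(u^i)-\frac12\|Su^i-Su\|^2\Big)\le\omega .
\]
Also $\omega\le\omega_0$, and $\Phi(q^k)$ is nonincreasing. This proves the first assertion.

Now let $m\ge m_*$, and suppose for a contradiction that
\begin{equation}\label{eq:suppose}
\Phi(q^K)+\omega>\Delta/2 .
\end{equation}
Then $\Phi(q^0)-\Phi(q^K)<\Delta/2$, so there are fewer than $2m$ descent steps. We shall bound the number of null steps by constructing a pair that is feasible for all cuts.

\emph{A comparison point.} For $w\in Z$ put
\[
\phi_i(w)=\tfrac12\|w-w_i\|^2-\omega_i,\qquad \phi=\max_{0\le i\le K}\phi_i .
\]
Let $\bar w$ be the minimizer of the $1$-strongly convex function $\phi$. The minimax theorem and \eqref{eq:master} give $\phi(\bar w)=-\omega$. By \eqref{eq:dual}, $\phi(Pq^0)\le\Phi(q^0)$. Hence
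\begin{equation}\label{eq:radius}
\tfrac12\|\bar w-Pq^0\|^2\le\phi(Pq^0)-\phi(\bar w)\le\Phi(q^0)+\omega\le\Delta .
\end{equation}

\emph{The margin in a null step.} Let iteration $k$ be a null step, and write $g,c,\tilde q,\hat q$ for $g^k,c^k,\tilde q^k,\hat q^k$. Put $g^\perp=(I-P)g$. By \eqref{eq:P}, $\langle g^\perp,Bg^\perp\rangle\le2\|g^\perp\|^2$. Thus $\|g^\perp\|^2=\langle g,g^\perp\rangle\le\sqrt2\,\|g\|_*\|g^\perp\|$, that is, $\frac12\|g^\perp\|^2\le\|g\|_*^2$.

Since $P\tilde q-w_k=Pg$ and $\Phi(\tilde q)=\frac12\|g\|^2-\omega_k$, we have $\phi_k(P\tilde q)=\Phi(\tilde q)-\frac12\|g^\perp\|^2$ and $\nabla\phi_k(P\tilde q)=Pg$. Convexity of $\phi_k$ gives
\[
-\omega\ge\phi_k(\bar w)\ge\Phi(\tilde q)-\|g\|_*^2+\langle g,\bar w-P\tilde q\rangle .
\]
By Step 1, $(m-1)(q^{k-1}-\tilde q)=P\tilde q-c$. Convexity of $\Phi$ gives
\[
(m-1)\Phi(q^{k-1})\ge(m-1)\Phi(\tilde q)+\langle g,P\tilde q-c\rangle .
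\]
We add these two inequalities and use \eqref{eq:sweep} to obtain
\[
\langle g,c-\bar w\rangle\ge m\big[\Phi(\hat q)-\Phi(q^{k-1})\big]+\big[\Phi(q^{k-1})+\omega\big]+\Big(\frac m2-1\Big)\|g\|_*^2 .
\]
The first term on the right exceeds $-\Delta/4$, because the step is null. The second exceeds $\Delta/2$ by \eqref{eq:suppose}. Since $m\ge4$ and $c-\bar w\in Z$,
\begin{equation}\label{eq:margin}
\langle Pg,c-\bar w\rangle\ge\frac\Delta4+\frac m4\|g\|_*^2\ge\frac12\sqrt{m\Delta}\,\|g\|_* .
\end{equation}
In particular, the cut $Pg$ is nonzero.

\emph{A feasible pair.} Let $B_Z$ be the operator $PBP$ on $Z$. Then
\[
\|g\|_*^2=\sup_{x\in Y}\{2\langle g,x\rangle-\langle x,Bx\rangle\}\ge\langle Pg,B_Z^{-1}Pg\rangle .
\]
Define
\[
z^\circ=\sqrt{m/\Delta}\,(\bar w-Pq^0),\qquad \Sigma^\circ=\min\Big\{I,\frac{m^2}4B_Z^{-1}\Big\},
\]
where the minimum is taken by functional calculus. The operator $\Sigma^\circ-I$ has finite rank, because $B_Z-I$ is compact and $m^2/4>1$. If $z$ is the center used in iteration $k$, then \eqref{eq:margin} gives
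\[
\langle Pg,z-z^\circ\rangle\ge\frac m2\|g\|_*\ge\langle Pg,\Sigma^\circ Pg\rangle^{1/2}.
\]
So $(z^\circ,\Sigma^\circ)$ satisfies the constraints of all cuts. Therefore \eqref{eq:center} never becomes infeasible, and $K=22m$.

\emph{Counting the cuts.} By \eqref{eq:radius}, $\|z^\circ\|^2\le2m$. The $j$th largest eigenvalue of $B_Z$ is at most $1+\sigma_j^2/\alpha$. If this number exceeds $m^2/4\ge4$, then it is at most $\frac43\sigma_j^2/\alpha$. Since $\tr(\Sigma^\circ-I)\le0$, we obtain
\[
\mathcal V(z^\circ,\Sigma^\circ)\le2m+\sum_{j\ge1}\log^+\frac{6\sigma_j^2}{\alpha m^2}\le4m .
\]
By Lemma \ref{lem:center} there are at most $20m$ null steps. Hence $K<22m$, a contradiction.
\end{proof}

The gap is computable, so the singular values need not be known.

\begin{algorithm}[cABCD]\label{alg:cABCD}\

\noindent\textbf{Input:} a certificate with gap $\Delta_0$, and a tolerance $\delta>0$. Set $m=4$.

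\noindent\textbf{Output:} a certificate with gap at most $\delta$.
\begin{description}
\item[Step 1] If the gap is at most $\delta$, stop.
\item[Step 2] Replace the certificate by the output of Algorithm \ref{alg:cycle}.
\item[Step 3] If the new gap exceeds half of the old one, double $m$. Go to Step 1.
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:general}
For $\delta<\Delta_0$, Algorithm \ref{alg:cABCD} stops after at most
\[
44\,m_*\big(1+\lceil\log_2(\Delta_0/\delta)\rceil\big)
\]
iterations. If $\sigma_j\le\kappa j^{-s}$ for all $j$, with $\kappa,s>0$, then
\[
m_*\le4+\big(6s^{2s}\kappa^2/\alpha\big)^{1/(2+2s)} .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:cycle}, the gap never increases, and $m$ is doubled only when $m<m_*$. So $m<2m_*$ throughout. The cycles followed by a doubling take at most $44m_*$ iterations together. Every other cycle halves the gap and takes at most $44m_*$ iterations. This proves the first bound.

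For the second, put $j_0=(6\kappa^2/(\alpha m^2))^{1/(2s)}$. The sum in \eqref{eq:mstar} is at most
\[
2s\sum_{j\le j_0}\log\frac{j_0}j\le2s\int_0^{j_0}\log\frac{j_0}t\,dt=2sj_0 .
\]
This is at most $2m$ as soon as $m^{2+2s}\ge6s^{2s}\kappa^2/\alpha$.
\end{proof}

\section{Finite element discretization}\label{sec:3}

\subsection{Piecewise linear finite elements}

Let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions with zero boundary values on a simplicial mesh of a polyhedron $\Omega_h\subset\Omega$. No shape regularity or quasi-uniformity is required. Let $\varphi_1,\dots,\varphi_{N_h}$ be the nodal basis. The stiffness, mass and lumped mass matrices are
\[
K_h=\big(\mathfrak a(\varphi_i,\varphi_j)\big),\qquad M_h=\Big(\int_\Omega\varphi_i\varphi_j\Big),\qquad W_h=\operatorname{diag}\Big(\int_\Omega\varphi_i\Big).
\]
Since $\varphi_i\ge0$ and $\sum_i\varphi_i\le1$, we have $(\sum_iu_i\varphi_i)^2\le\sum_iu_i^2\varphi_i$. Hence $M_h\preceq W_h$.

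Let $\mathbf y_d$ and $\mathbf y_r$ represent the $L^2$ projections of the data onto $Y_h$, and put $\mathbf f=\mathbf y_d-K_h^{-1}M_h\mathbf y_r$. For $X_h=M_h$ or $X_h=W_h$, consider
\begin{equation}\label{Ph}
\min_{a\le\mathbf u\le b}\ \frac12\|K_h^{-1}M_h\mathbf u-\mathbf f\|_{M_h}^2+\frac\alpha2\|\mathbf u\|_{X_h}^2+\beta\|X_h\mathbf u\|_1 .\tag{$\mathrm P_h$}
\end{equation}
For $X_h=M_h$, its dual is the discrete problem of \cite{SST}. For $X_h=W_h$, the control cost is discretized by nodal quadrature, as in \cite{CHW}. In both cases \eqref{Ph} has the form \eqref{eq:model}. The space $U$ is $\mathbb R^{N_h}$ with the $X_h$ inner product, $Y$ is $\mathbb R^{N_h}$ with the $M_h$ inner product, and the operator is $S_h=K_h^{-1}M_h$.

\subsection{A discretized form of the cABCD method}

In matrix form, the sweep from $\tilde{\mathbf q}$ is
\begin{align}
K_h\mathbf p&=M_h\tilde{\mathbf q},\notag\\
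\mathbf u&=\argmin_{a\le\mathbf v\le b}\Big\{\frac\alpha2\|\mathbf v\|_{X_h}^2+\beta\|X_h\mathbf v\|_1-\mathbf p^\top M_h\mathbf v\Big\},\label{eq:uh}\\
\mathbf g&=\tilde{\mathbf q}-\mathbf f+K_h^{-1}M_h\mathbf u,\notag\\
\big(K_hM_h^{-1}K_h+\alpha^{-1}M_hX_h^{-1}M_h\big)\mathbf e&=K_h\mathbf g,\qquad \hat{\mathbf q}=\tilde{\mathbf q}-M_h^{-1}K_h\mathbf e .\label{eq:ph}
\end{align}
For $X_h=W_h$, step \eqref{eq:uh} is the formula \eqref{eq:shrink} with $\varrho=\alpha$, applied to each entry of $W_h^{-1}M_h\mathbf p$. For $X_h=M_h$, the matrix in \eqref{eq:ph} is that of the $p$-subproblem in \cite{SST}. Step \eqref{eq:uh} is then the joint minimization over $(\lambda,\mu)$, which involves only the mass matrix but has no closed form.

\begin{remark}\label{rem:cost}
The work added to the sweeps can be kept off the fine grid. Suppose that $\Omega$ is a Lipschitz polyhedron and that the mesh refines a regular, quasi-uniform mesh of $\Omega$ with size $H$. Let $P$ be the $L^2$ projection onto the coarse space $Y_H\subset Y_h$. Then
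\[
\|(I-P)S_hu\|_{L^2}\le CH\|\nabla S_hu\|_{L^2}\le C'H\|u\|,
\]
so \eqref{eq:P} holds if $H\le\sqrt\alpha/C'$. Problems \eqref{eq:center} and \eqref{eq:master} then involve only vectors in $Y_H$, and their size does not depend on $h$. Restriction, prolongation and the combination $\sum_i\theta_iu^i$ cost $O(N_h)$ operations per iteration. The controls of the current cycle have to be stored.
\end{remark}

\section{Robustness with respect to $h$ and $\alpha$}\label{sec:4}

The only property of the PDE that we need is the following standard estimate.

\begin{lemma}\label{lem:weyl}
There is $\kappa\ge1$, depending only on $\Omega$ and $L$, such that
\[
\kappa^{-1}j^{-2/n}\le\sigma_j(S)\le\kappa j^{-2/n},\qquad \sigma_j(S_h)\le\sigma_j(S)
\]
for all $j$, all meshes, and both choices of $X_h$.
\end{lemma}

\begin{proof}
We have $\sigma_j(S)=1/\lambda_j$, where $\lambda_j$ is the $j$th Dirichlet eigenvalue of $L$. By Assumption \ref{ass:L}, $\mathfrak a(v,v)$ is equivalent to $\|\nabla v\|_{L^2}^2$ on $H_0^1(\Omega)$. Choose cubes $Q_1\subset\Omega\subset Q_2$. The min--max principle compares $\lambda_j$ with the $j$th Dirichlet eigenvalues of $-\Delta$ on these cubes, which are of order $j^{2/n}$.

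The same principle shows that the Galerkin eigenvalues satisfy $\lambda_{j,h}\ge\lambda_j$. For $X_h=M_h$ we have $\sigma_j(S_h)=1/\lambda_{j,h}$. Passing to $X_h=W_h$ enlarges the norm of $U$, and so cannot increase the singular values.
\end{proof}

Put
\[
\gamma=\frac n{2n+4},\qquad R=\max\{|a|,b\}\,|\Omega|^{1/2}.
\]
Every feasible control of \eqref{P} or \eqref{Ph} has norm at most $R$ in $U$. To treat small or vanishing $\alpha$, we decrease the regularization geometrically, as in \cite{AH}.

\begin{algorithm}[cABCD with continuation]\label{alg:cont}\

\noindent\textbf{Input:} $\varepsilon\in(0,1]$. Put $\bar\alpha=\max\{\alpha,\varepsilon\}$ and $\alpha_l=\max\{\bar\alpha,2^{-l}\}$. Set $l=0$ and take the initial certificate for $J_{\alpha_0}$.

\noindent\textbf{Output:} the control of the last certificate.
\begin{description}
\item[Step 1] If $\alpha_l=\bar\alpha$, go to Step 3.
\item[Step 2] Apply Algorithm \ref{alg:cABCD} to $J_{\alpha_l}$, from the current certificate, with tolerance $\alpha_lR^2$. Increase $l$ by one and go to Step 1.
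\item[Step 3] Apply Algorithm \ref{alg:cABCD} to $J_{\bar\alpha}$, from the current certificate, with tolerance $\varepsilon R^2/2$.
\end{description}
At level $l$, the projector $P$ is required to satisfy \eqref{eq:P} with $\alpha_l$ in place of $\alpha$.
\end{algorithm}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:L} hold. There is a constant $C$, depending only on $\Omega$ and $L$, such that the following statements hold for \eqref{P} and for \eqref{Ph} on every mesh, for all $\beta,a,b,y_d,y_r$ and all $\varepsilon\in(0,1]$.
\begin{enumerate}
\item[(i)] For $0<\alpha\le1$, Algorithm \ref{alg:cABCD}, started from the initial certificate, reaches a gap of at most $\varepsilon R^2$ within $C\alpha^{-\gamma}\log(2/\varepsilon)$ iterations.
\item[(ii)] For $0\le\alpha\le1$, Algorithm \ref{alg:cont} returns a feasible control $u$ with $J_\alpha(u)-\min J_\alpha\le\varepsilon R^2$ within
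\[
C\max\{\alpha,\varepsilon\}^{-\gamma}\log(2+\alpha/\varepsilon)
\]
iterations.
\item[(iii)] For $0\le\alpha\le1$ and every $k\ge1$, a feasible control with
\[
J_\alpha(u)-\min J_\alpha\le\frac{CR^2}{k^{2+4/n}}
\]
is obtained within $k$ iterations.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:weyl} and Theorem \ref{thm:general} with $s=2/n$, the number $m_*$ for a parameter $\alpha'\in(0,1]$ is at most $C(\alpha')^{-\gamma}$. The initial certificate has gap at most $\kappa^2R^2/2$. This proves (i).

For (ii), note that $\alpha_l/2\le\alpha_{l+1}\le\alpha_l$. By \eqref{eq:model} and \eqref{eq:dual},
\[
J_{\alpha_{l+1}}\le J_{\alpha_l},\qquad \Phi_{\alpha_{l+1}}\le\Phi_{\alpha_l}+\tfrac12(\alpha_l-\alpha_{l+1})R^2 .
\]
So the output of level $l$ is a certificate for level $l+1$, with gap at most $\frac52\alpha_{l+1}R^2$. Every level $l$ therefore starts with a gap of at most $C\alpha_lR^2$.

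By Theorem \ref{thm:general}, a level with $\alpha_l=2^{-l}>\bar\alpha$ takes at most $C2^{l\gamma}$ iterations. These numbers sum to at most $C\bar\alpha^{-\gamma}$. Step 3 takes at most $C\bar\alpha^{-\gamma}\log(2+\bar\alpha/\varepsilon)$ iterations. Since $\bar\alpha/\varepsilon=\max\{1,\alpha/\varepsilon\}$, the stated count follows. For the final control, \eqref{eq:weak} gives
\[
J_\alpha(u)\le J_{\bar\alpha}(u)\le\min J_{\bar\alpha}+\tfrac12\varepsilon R^2
\le\min J_\alpha+\tfrac12(\bar\alpha-\alpha)R^2+\tfrac12\varepsilon R^2\le\min J_\alpha+\varepsilon R^2 .
\]

For (iii), use $\log(2+t)\le Ct^\gamma$ for $t\ge1$. The count in (ii) is thus at most $C_1\varepsilon^{-\gamma}$, with $C_1$ independent of $\alpha$. If $k\ge C_1$, take $\varepsilon=(C_1/k)^{1/\gamma}$ and note that $1/\gamma=2+4/n$. If $k<C_1$, take the control of the initial certificate for $J_1$, whose error is at most $(\kappa^2+1)R^2/2$.
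\end{proof}

If $u^*$ is optimal, then $\|Su-Su^*\|^2+\alpha\|u-u^*\|^2\le2(J_\alpha(u)-J_\alpha(u^*))$. So Theorem \ref{thm:main} also bounds the error in the state and, for $\alpha>0$, in the control.

The next example shows that a sharper analysis of the mABCD method could not give these bounds.

\begin{proposition}\label{prop:slow}
Let $\Omega=(0,1)^n$, $L=-\Delta$, $e(x)=\prod_i\sin(\pi x_i)$ and $\lambda_1=n\pi^2$. Take $y_d=\lambda_1e$, $y_r=0$, $\beta=1$, $b=-a=\lambda_1^2$ and $\alpha>0$. Then $u^*=0$. The controls $u^k=(p^k-\lambda^k-\mu^k)/\alpha$ of the sGS-mABCD method \cite[Algorithm 3]{SST}, started from zero, satisfy
\[
u^k\ge\tfrac13\lambda_1^2\,e\qquad\text{for }1\le k\le(2\alpha\lambda_1^2)^{-1/2}.
\]
\end{proposition}

\begin{proof}
We have $|Sy_d|=|e|\le\beta$, so $u^*=0$. Let $p(v)$ solve $L(Lp-y_d)+\alpha^{-1}(p-v)=0$. The method computes
\begin{gather*}
\lambda^k=\Pi_{[-1,1]}\big(p(\tilde\lambda^k+\tilde\mu^k)-\tilde\mu^k\big),\qquad p^k=p(\lambda^k+\tilde\mu^k),\\
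\mu^k=p^k-\lambda^k-\Pi_{[\alpha a,\alpha b]}(p^k-\lambda^k),
\end{gather*}
and extrapolates with coefficients in $[0,1]$. Put $\eta=\alpha\lambda_1^2/(1+\alpha\lambda_1^2)$. Then $p(ce)=(c+\eta(1-c))e$ for $c\in\mathbb R$.

We claim that, while $\eta k^2\le1/2$, we have $\mu^k=0$ and $\lambda^k=c_ke$ with $0\le c_k-c_{k-1}\le k\eta$. If this holds for the earlier iterates, then $\tilde\mu^k=0$ and $\tilde\lambda^k=\tilde c\,e$ with $c_{k-1}\le\tilde c\le c_{k-1}+(k-1)\eta$. Hence $c_k:=\tilde c+\eta(1-\tilde c)\le\eta k(k+1)/2\le1/2$. Neither projection changes its argument, and the claim follows. In the stated range of $k$, we obtain $u^k=\alpha^{-1}\eta(1-c_k)e\ge\frac13\lambda_1^2e$.
\end{proof}

\section{Optimality of the complexity bounds}\label{sec:5}

The proof of Theorem \ref{thm:main} uses only two properties of $\psi$: it is closed, proper and convex, and its domain lies in the ball of radius $R$. We now show that the bounds are optimal for this class. We normalize $R=1$.

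In this section $S$ is a compact operator of infinite rank. A \emph{method} is a deterministic procedure that knows $S$, $f$ and $\alpha$, and may do unlimited computations with them. In particular, all PDE solves are free. It learns about $\psi$ only through \emph{calls}: it chooses $p\in U$ and $\varrho>0$, and receives $u=\Prox_\varrho(p)$ and $\psi(u)$. At the end it returns some $\hat u\in U$.

This class contains APG, ADMM and primal--dual splitting methods with arbitrary parameter rules. It also contains Algorithms \ref{alg:cABCD} and \ref{alg:cont}, which make a bounded number of calls per iteration. Algorithm \ref{alg:cABCD} makes calls with $\varrho=\alpha$ only.

The first lower bound uses a resisting oracle and a chain of vectors, as in \cite{NY,WS}. The chain links the leading singular vectors of $S$ to vectors that $S$ almost annihilates.

\begin{theorem}\label{thm:lower1}
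Let $\alpha\ge0$ and $k\ge1$. There is $f\in Y$ with the following property. For every method making at most $k$ calls, there is a closed convex subset $\mathcal C$ of the unit ball such that, for $\psi=\delta_{\mathcal C}$,
\[
J_\alpha(\hat u)-\min J_\alpha\ge\frac{\sigma_{2k+3}^2}{16(k+2)^2}-\frac\alpha2 .
\]
\end{theorem}

\begin{proof}
Put $T=k+2$ and $\sigma=\sigma_{2k+3}$. Let $V$ be the span of the first $2k+3$ right singular vectors. Let $V'$ be the span of those with $\sigma_j^2\le\sigma^2/(8T^2)$. Then $V'$ is infinite dimensional and orthogonal to $V$. Fix unit vectors $\xi_1\in V$ and $\zeta_1\in V'$, and set $f=S\xi_1/(2\sqrt T)$.

We may assume that the method makes exactly $k$ calls, at points $p_1,\dots,p_k$. Put $p_{k+1}=\hat u$. Once $p_t$ is known, choose unit vectors $\xi_{t+1}\in V$ and $\zeta_{t+1}\in V'$ orthogonal to $p_1,\dots,p_t$ and to all earlier $\xi_i$ and $\zeta_i$. This is possible for $t\le k+1$, since $\dim V>2t$. Finally choose orthonormal $\xi_{T+1}$ and $\zeta_{T+1}$, both in $V'$, orthogonal to all these vectors. The vectors
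\[
v_i=\tfrac12(\xi_i-\xi_{i+1}+\zeta_i+\zeta_{i+1}),\qquad 1\le i\le T,
\]
are orthonormal. Let
\[
\mathcal C=\Big\{\sum_{i=1}^Tc_iv_i:\ |c_i|\le T^{-1/2}\Big\}.
\]
We have $p_t\perp v_i$ for $i>t$. So the answer to call $t$, which is the projection of $p_t/\varrho$ onto $\mathcal C$, depends only on $v_1,\dots,v_t$. These vectors are already defined when the call is answered, and the construction is consistent.

If $\hat u\notin\mathcal C$, then $J_\alpha(\hat u)=\infty$. Otherwise $\hat u=\sum_ic_iv_i$, and $c_T=0$ because $\hat u\perp v_T$. With $c_0=0$ and $P_V$ the projector onto $V$,
\[
P_V\hat u-\frac{\xi_1}{2\sqrt T}=\frac12\sum_{i=1}^T(c_i-c_{i-1})\xi_i-\frac{\xi_1}{2\sqrt T}.
\]
The $T$ coefficients of this vector sum to $-1/(2\sqrt T)$, so its squared norm is at least $1/(4T^2)$. Hence $J_\alpha(\hat u)\ge\sigma^2/(8T^2)$.

On the other hand, $u^\circ=T^{-1/2}\sum_iv_i$ is a unit vector in $\mathcal C$, and $u^\circ-\xi_1/(2\sqrt T)\in V'$. Hence $J_\alpha(u^\circ)\le\sigma^2/(16T^2)+\alpha/2$.
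\end{proof}

The second lower bound concerns the linear rate. It repeats the coordinatewise construction of \cite{NY,GN} on a geometric sequence of scales.

\begin{theorem}\label{thm:lower2}
Let $\alpha>0$ and $f=0$, and let $m,\ell\ge1$ be integers with $\sigma_m^2\ge20000\,\alpha m^2$. For every method making at most $\ell m$ calls, all with $\varrho=\alpha$, there is a closed proper convex function $\psi$ with domain in the unit ball such that
\[
J_\alpha(\hat u)-\min J_\alpha\ge\alpha\,24^{-2\ell-2}.
\]
\end{theorem}

\begin{proof}
\emph{Reduction to $\mathbb R^m$.} Put $\sigma=\sigma_m$. For $1\le i\le m$, choose a unit vector $v_i$ in the span of the $i$th and $(m+i)$th right singular vectors, with $\|Sv_i\|=\sigma$. The $v_i$ are orthonormal and the $Sv_i$ are orthogonal. We identify the span of the $v_i$ with $\mathbb R^m$, and write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. Then $\|Su\|=\sigma|u|$ on $\mathbb R^m$.

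We shall construct a convex $1$-Lipschitz function $G$ on $\mathbb R^m$. We then set $\psi=(\sigma^2+\alpha)G^*$ on $\mathbb R^m$, and $\psi=\infty$ elsewhere. Its domain lies in the unit ball. Put $F=G+\frac12|\cdot|^2$, and let $x^*$ minimize $F$. On $\mathbb R^m$ we have $J_\alpha=(\sigma^2+\alpha)(\frac12|\cdot|^2+G^*)$, whose minimizer is $-x^*$. Hence
\begin{equation}\label{eq:growth}
J_\alpha(\hat u)-\min J_\alpha\ge\tfrac12\sigma^2\|\hat u+x^*\|^2 .
\end{equation}

In a call at $p$, only the component of $p$ in $\mathbb R^m$ matters, so assume $p\in\mathbb R^m$. The answer $u$ is characterized by $u\in\partial G(x)$, where $x=(p-\alpha u)/(\sigma^2+\alpha)$. Equivalently,
\begin{equation}\label{eq:proxF}
\bar p\in x+\eta\,\partial F(x),\qquad \bar p:=\frac p{\sigma^2},\qquad \eta:=\frac\alpha{\sigma^2}\le\frac1{20000\,m^2}.
\end{equation}
Thus $x$ minimizes $F+\frac1{2\eta}|\cdot-\bar p|^2$. Since $G^*(u)=\langle u,x\rangle-G(x)$, the whole answer is determined by $x$ and $F(x)$.

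\emph{The function $F$.} For $0\le j\le\ell+1$, stage $j$ consists of a sign vector $\epsilon^j\in\{\pm1\}^m$ and an ordering $\nu_j(1),\dots,\nu_j(m)$ of the coordinates. Put $s_j=24^{-j}/(50m)$, $c_0=0$ and $c_{j+1}=c_j-s_j\epsilon^j$. Define the pieces
\[
F_{j,i}(x)=\frac12|x-c_j|^2+48ms_j\Big(\big|(x-c_{j+1})_{\nu_j(i)}\big|-\frac{s_j}2-\frac{is_j}{8m}\Big),
\]
and let $F_j=\max_iF_{j,i}$ and $F=\max_jF_j$. Note that
\begin{equation}\label{eq:cs}
|c_l-c_j|_\infty\le\tfrac{24}{23}s_j\qquad(l\ge j).
\end{equation}
The function $G=F-\frac12|\cdot|^2$ is a maximum of affine functions whose gradients have norm at most $2s_0\sqrt m+48ms_0\le1$, as required.

Put $D_j(x)=|x-c_{j+1}|_\infty$. We need three estimates:
\begin{align}
F_j(x)&\ge\tfrac12|x-c_j|^2+48ms_j\big(D_j(x)-\tfrac58s_j\big)\ge-30ms_j^2,\label{eq:F1}\\
F_j(x)&\le-19ms_j^2\qquad\text{if }D_j(x)\le s_j/12,\label{eq:F2}\\
F_l(x)&\le F_j(x)\qquad\quad\ \text{if }D_j(x)\ge\tfrac34s_j\text{ and }l>j.\label{eq:F3}
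\end{align}
The first is immediate. The second follows from $\frac12(13/12)^2+48(\frac1{12}-\frac12)\le-19$.

For the third, write $D=D_j(x)$. By \eqref{eq:F1}, $F_j(x)\ge\frac12|x-c_j|^2+8ms_jD$. By \eqref{eq:cs}, both $|x-c_l|_\infty$ and $|x-c_{l+1}|_\infty$ are at most $2D$. Therefore
\begin{align*}
F_l(x)&\le\tfrac12|x-c_l|^2+4ms_jD\\
&\le\tfrac12|x-c_j|^2+\langle x-c_l,c_j-c_l\rangle+4ms_jD\le\tfrac12|x-c_j|^2+8ms_jD .
\end{align*}

\emph{The resisting oracle.} Fix stage $0$ arbitrarily. We may assume that there are exactly $\ell m$ calls, and we split them into groups $j=1,\dots,\ell$ of $m$ calls. Consider the $i$th call of group $j$, with point $\bar p$ as in \eqref{eq:proxF}.

Among the coordinates not yet used in stage $j$, let $\nu=\nu_j(i)$ maximize $|(\bar p-c_j)_\nu|$, and call the maximum $M$. Let $\epsilon^j_\nu$ be the sign of $(\bar p-c_j)_\nu$, with either sign if this number is zero. These choices define $F_{j,i}$. Let $\tilde F$ be the maximum of the pieces defined so far. Answer the call as if $F$ were $\tilde F$, and let $x$ be the corresponding solution of \eqref{eq:proxF}.

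We claim that $F(x)=\tilde F(x)$, whatever the later choices are. Since $F\ge\tilde F$, the point $x$ then also minimizes $F+\frac1{2\eta}|\cdot-\bar p|^2$, and the answer is correct for $F$.

If $D_{j-1}(x)\ge\frac34s_{j-1}$, the claim follows from \eqref{eq:F3}. Suppose that $D_{j-1}(x)<\frac34s_{j-1}$. For $l\le j-2$, \eqref{eq:cs} gives $D_l(x)\le2s_{l+1}=s_l/12$. By \eqref{eq:F2} and \eqref{eq:F1}, $F_l(x)<F_{j-1}(x)$. So only pieces of the stages $j-1$ and $j$ are active in $\tilde F$ at $x$. Their subgradients at $x$ have maximum norm at most $(2+48m)s_{j-1}\le1200ms_j$. By \eqref{eq:proxF},
\[
|\bar p-x|_\infty\le1200\,\eta ms_j\le\frac{s_j}{16m}.
\]
Consequently, for $i'>i$,
\[
\big|(x-c_{j+1})_{\nu_j(i)}\big|\ge M+s_j-\frac{s_j}{16m},\qquad
\big|(x-c_{j+1})_{\nu_j(i')}\big|\le M+s_j+\frac{s_j}{16m}.
\]
It follows that $F_{j,i'}(x)\le F_{j,i}(x)$. It also follows that $D_j(x)\ge\frac34s_j$, so \eqref{eq:F3} covers all later stages. This proves the claim.

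\emph{Conclusion.} Complete the construction with $\epsilon^{\ell+1}=(1,\dots,1)$ or with its negative. The method returns the same $\hat u$ in both cases. Put $s=s_{\ell+1}$. By \eqref{eq:cs} and \eqref{eq:F2}, $F(c_{\ell+2})\le-19ms^2$. Then \eqref{eq:F1} with $j=\ell+1$ gives $|x^*-c_{\ell+2}|_\infty\le\frac{11}{48}s<s/4$.

The two minimizers $x^*$ are therefore at distance at least $\frac32s\sqrt m$. For one of them, \eqref{eq:growth} yields
\[
J_\alpha(\hat u)-\min J_\alpha\ge\frac9{32}\sigma^2ms^2\ge\frac9{32}\cdot\frac{20000}{2500}\,\alpha m\,24^{-2\ell-2}\ge\alpha\,24^{-2\ell-2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:lower}
Let $S$ be the solution operator of any $L$ satisfying Assumption \ref{ass:L}. There is $c>0$, depending only on $\Omega$ and $L$, with the following properties. Suppose that a method attains $J_\alpha(\hat u)-\min J_\alpha\le\varepsilon$ with at most $k\ge1$ calls, for every $f$ and every closed proper convex $\psi$ with domain in the unit ball.
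\begin{enumerate}
\item[(i)] Then $k\ge c\max\{\alpha,\varepsilon\}^{-\gamma}$.
\item[(ii)] If all calls have $\varrho=\alpha$, and if $0<\alpha\le c$ and $\varepsilon\le\alpha^2$, then $k\ge c\,\alpha^{-\gamma}\log(1/\varepsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:lower1} and Lemma \ref{lem:weyl} give $\varepsilon+\alpha/2\ge c'k^{-2-4/n}$, which is (i).

For (ii), take $m=\lfloor(20000\kappa^2\alpha)^{-\gamma}\rfloor$. For small $\alpha$ we have $m\ge1$, and $\sigma_m^2\ge20000\,\alpha m^2$ by Lemma \ref{lem:weyl}. Let $\ell$ be the largest integer with $\alpha24^{-2\ell-2}>\varepsilon$. Since $\alpha/\varepsilon\ge\varepsilon^{-1/2}$, we have $\ell\ge c'\log(1/\varepsilon)$ for small $\alpha$. Theorem \ref{thm:lower2} gives $k>\ell m$.
\end{proof}

Thus the rate in Theorem \ref{thm:main}(iii) is optimal among all methods in this class. The linear rate in Theorem \ref{thm:main}(i) is optimal among those that access $\psi$ by minimizing over the block $v$ in \eqref{D}.

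\section{Concluding remarks}\label{sec:6}

Mesh independence is usually obtained from estimates that ignore the dimension. For PDE-constrained problems one can do better, because the singular values of the solution operator decay uniformly in the mesh. We have shown that a block coordinate descent method for the dual problem can exploit this decay in the presence of any convex nonsmooth control cost. For \eqref{P}, this gives the complexity $O(k^{-2-4/n})$, uniformly in $h$ and $\alpha$. Theorem \ref{thm:general} applies in the same way to any other problem with a compact linear control-to-observation map.

Our analysis counts iterations and assumes that the subproblems are solved exactly. The constants have not been optimized, and we have not tested the method numerically. The lower bounds hold for each elliptic operator, but their control costs are not pointwise. They do not exclude faster solvers, such as multigrid methods, that use the locality of both the operator and the cost.

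\end{document}
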